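# Lower bounds on the main overlap for parallel dynamics of the Little–Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Little–Hopfield model with binary patterns and no self-coupling, at any load $\alpha>0$ and any positive initial overlap. The limit $N\to\infty$ is taken before $t\to\infty$. At zero temperature the main overlap is at least $\exp(-o(\sqrt t))$, and it stays away from zero if the mean number of two-step flips per neuron is finite. At temperatures $0<\theta<1+\sqrt\alpha$ it cannot decay exponentially, whereas for $\theta>1+2\sqrt\alpha$ it does. For $\alpha\ge16$ the recurrence relations of Patrick and Zagrebnov give exponential decay at every temperature.

## 1. Introduction

This paper asks how fast the Little–Hopfield (LH) network can forget its input. Patrick and Zagrebnov [1] split the feedback noise of this network into a Gaussian part and a 'memory-like' part. By assuming the two parts independent, they obtained explicit recursions for the main overlap at all times. They left two questions open: the limit $t\to\infty$ of the overlap, and the flipping of individual spins along the trajectory.

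Fixed times are by now well understood. The first two steps were found in [2], and a Gaussian closure was given in [3]. The correlations omitted in [1] were restored in [4]. The generating functional gives the exact equations [5], and the scheme of [4] is a short-memory approximation to them [6]. Equations of this type can be proved for a bounded number of steps [7, 8].

Long times are less well understood. For large $\alpha$ the equilibrium theory [9] gives zero overlap. Numerical studies of the LH and related models nevertheless show remanence and slow relaxation [2, 9–11], and it is debated whether mean-field glasses ever forget their initial state [12]. We know of no earlier proof, for the LH model without self-coupling, that even excludes exponential decay of the overlap at large $\alpha$.

We have two aims. The first is to connect the two questions of [1]: each flip per neuron costs the main overlap at most a constant factor. At zero temperature this yields a stretched-exponential lower bound for every $\alpha$. The second is to locate, within a factor of two, the temperature at which exponential forgetting sets in. It follows that, for $\alpha\ge16$ and zero temperature, the recursions of [1] underestimate the overlap by a factor exponential in $t$.

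The main step shows that a network which has almost stopped must still respond to its remote past. This is a dynamical form of the de Almeida–Thouless instability [13]. It is related to the analysis of iterations in [14] and to the continuity argument of [15]. We also use the Lyapunov function of [16], and the idea of [17] that entropy production controls the violation of the fluctuation–dissipation relation.

Section 2 states the results and constructs the limiting process. Section 3 introduces a mirror copy of this process. Section 4 proves the lower bound in terms of flips. Section 5 treats non-zero temperature, and section 6 contains concluding remarks.

## 2. The problem and the limiting process

Let $\xi_i^p=\pm1$, $i\le N$, $p\le M$, be independent unbiased signs, with $M/N\to\alpha>0$. The dynamics at temperature $\theta=\beta^{-1}$ is

$$s_i(t+1)=\operatorname{sign}\Big[\sum_{j\ne i}J_{ij}s_j(t)+\zeta_i(t)\Big],\qquad J_{ij}=\frac1N\sum_p\xi_i^p\xi_j^p,\qquad J_{ii}=0. \tag{1}$$

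The $\zeta_i(t)$ are independent, with distribution function $\frac12(1+\tanh\beta x)$. For $\theta=0$ they vanish, and ties are broken arbitrarily.

Fix a pattern $q$ and put $\sigma_i(t)=\xi_i^qs_i(t)$. The $\sigma_i(0)$ are independent of each other and of the patterns, with mean $m_0\in(0,1]$. The main overlap, the two-step flip rate and the mean number of such flips are

$$m_t=\lim_{N\to\infty}\frac1N\sum_i\sigma_i(t),\qquad \varphi_t=\lim_{N\to\infty}\frac{\#\{i:s_i(t)\ne s_i(t-2)\}}N,\qquad F(t)=\sum_{\tau=2}^t\varphi_\tau .$$

These limits exist in probability by lemma 2.1. A neuron that oscillates with period two contributes nothing to $F$.

**Theorem 1.** *For all $\alpha>0$, $m_0\in(0,1]$ and $\theta\ge0$ there are $c_1,c_2>0$ such that*

$$m_t\ge c_1e^{-c_2F(t)}\qquad\text{for all }t. \tag{2}$$

*If $\theta=0$, then $F(t)=o(\sqrt t)$, and hence $m_t\ge\exp(-o(\sqrt t))$.*

**Theorem 2.** *Let $\alpha>0$ and $m_0\in(0,1]$.*

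*(a) If $0<\theta<1+\sqrt\alpha$ and $m_t\to0$, then $t^{-1}\ln m_t\to0$.*

*(b) If $\theta>1+2\sqrt\alpha$, then $m_t\le m_0[(1+2\sqrt\alpha)/\theta]^t$.*

**Proposition 3.** *For $\alpha\ge16$ and every $\theta\ge0$, the overlap computed from the recursions of [1] tends to zero exponentially fast.*

We now construct the limiting process, which is that of [5, 6]. Take three independent objects: a sign $\sigma_0$ of mean $m_0$, a sequence of thermal noises $\zeta_t$, and a Brownian motion $B$. Put $Z_k=B(k+1)-B(k)$. Let $\mathcal F_x$ be generated by $\sigma_0$, all the $\zeta_t$, and $B$ up to time $x$. We write $\langle f,g\rangle=\mathbf E fg$, and $\|f\|$ for the $L^2$ norm.

Given $\sigma_0,\dots,\sigma_t$, let $e_0,\dots,e_t$ be their Gram–Schmidt orthonormalization. On their span define the isometry $Z(f)=\sum_k\langle f,e_k\rangle Z_k$. Put $m_t=\mathbf E\sigma_t$ and

$$\rho_t=\sigma_t+\sum_{\tau<t}G_{t\tau}\rho_\tau=\sum_{\tau\le t}K_{t\tau}\sigma_\tau,\qquad K=(1-G)^{-1},\qquad \eta_t=\sqrt\alpha\,Z(\rho_t), \tag{3}$$

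$$h_t=m_t+\eta_t+\alpha\sum_{\tau<t}K_{t\tau}\sigma_\tau,\qquad \sigma_{t+1}=\operatorname{sign}(h_t+\zeta_t). \tag{4}$$

With $K$ held fixed, (4) expresses $\sigma_t$ as a function $S_t(\sigma_0;y)$ of $\sigma_0$ and the inputs $y_\tau=m_\tau+\eta_\tau+\zeta_\tau$, $\tau<t$. The response matrix in (3) is

$$G_{t\tau}=\frac{\partial}{\partial b_\tau}\mathbf E\,S_t(\sigma_0;y+b)\Big|_{b=0}.$$

The spins $\sigma_0,\dots,\sigma_t$ are $\mathcal F_t$-measurable, and $h_t$ contains $Z_t$ with a non-zero coefficient. So $\sigma_{t+1}$ is not $\mathcal F_t$-measurable. By induction the spins are linearly independent, the $\eta_t$ have non-singular covariance matrices, and the construction is well defined.

**Lemma 2.1.** *Put $h_i(t)=\xi_i^q\sum_jJ_{ij}s_j(t)$. For fixed $t$, the empirical law of $(\sigma_i(\tau),h_i(\tau))_{\tau\le t}$ converges weakly, in probability, to the law of $(\sigma_\tau,h_\tau)_{\tau\le t}$.*

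*Proof.* We use the following case of [7, theorem 2.4]. Let $A$ be a symmetric $n\times n$ matrix with independent unbiased entries $\pm n^{-1/2}$ on and above the diagonal. Let a vector $u_1$ and finitely many side vectors $f$ be independent of $A$. Suppose that their joint empirical law converges almost surely, with all moments, to a law with exponential tails. Iterate

$$z_k=Au_k-\sum_{j<k}b_{kj}u_j,\qquad u_{k+1}=U_{k+1}(z_1,\dots,z_k,f).$$

Here the $U_k$ act row by row, and are continuous, polynomially bounded and Lipschitz in $z$. Then the empirical law of the rows converges in quadratic Wasserstein distance. In the limit the $z_k$ are centred Gaussian, independent of $(u_1,f)$, with covariances $\mathbf EU_jU_k$. This holds provided that these covariance matrices are non-singular and $b_{kj}=\mathbf E\,\partial_jU_k$.

In our problem $h(t)=N^{-1}\sum_i\sigma_i(t)+X^{\mathsf T}X\sigma(t)-(M/N)\sigma(t)$, where $X_{pi}=\xi_i^p\xi_i^q/\sqrt N$ for $p\neq q$. Take $n=N+M-1$, and let $(N/n)^{1/2}X$ be the off-diagonal block of $A$. The side vectors record the type of each index (neuron or pattern), the initial spins and the thermal noises.

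First replace the sign in (4) by $\max(-1,\min(1,x/\varepsilon))$, and use the coefficients $m,G,K$ of this smoothed process. Choose the iterates as follows.

- On neurons, $u_{2t+1}=\sqrt{1+\alpha}\,\sigma^\varepsilon(t)$, where $\sigma^\varepsilon(t)$ is computed from the smoothed (4) with $z_{2\tau+2}$ in place of $\eta_\tau$. On patterns it is zero.
- On patterns, $u_{2t+2}=\sqrt{1+\alpha}\,r(t)$, where $r(t)=\sum_\tau K_{t\tau}z_{2\tau+1}$. On neurons it is zero.

The odd and even $z$ then have limiting covariances $\langle\sigma_t,\sigma_\tau\rangle$ and $\alpha\langle\rho_t,\rho_\tau\rangle$, and are mutually uncorrelated. Non-singularity follows as above. Up to errors of norm $o(\sqrt N)$, the iteration reads

$$z_{2t+1}=X\sigma^\varepsilon(t)-\sum_{\tau<t}G_{t\tau}r(\tau),\qquad z_{2t+2}=X^{\mathsf T}r(t)-\alpha\sum_{\tau\le t}K_{t\tau}\sigma^\varepsilon(\tau)$$

on patterns and neurons respectively. The first equation gives $r(t)=X\sigma^\varepsilon(t)$. The second then identifies the local field of $\sigma^\varepsilon(t)$ with (4).

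Now let $\varepsilon\to0$ and argue by induction on $t$. The smoothed process converges to (3), (4). Indeed, $h_t+\zeta_t$ has no atom at zero, and Gaussian integration by parts expresses $G$ continuously through $\mathbf E\sigma_t\eta_\tau$ and the covariance of $\eta$. Also $\|X\|$ is bounded with probability tending to one. So if $N^{-1/2}|\sigma(t)-\sigma^\varepsilon(t)|\to0$ as $N\to\infty$ and then $\varepsilon\to0$, the same holds for the local fields. The absence of an atom carries it over to the spins at time $t+1$. ∎

Let $V$ be the linear span of all the $\sigma_t$. Define a linear operator on $V$ by $T\sigma_t=\rho_t-\sigma_t$. Gaussian integration by parts gives $\mathbf E\sigma_tZ(f)=\sum_\tau G_{t\tau}\mathbf E\eta_\tau Z(f)$, that is,

$$\mathbf E\,gZ(f)=\sqrt\alpha\,\langle Tg,f\rangle\qquad(f,g\in V). \tag{5}$$

Taking $f=Tg$, we obtain

$$\|T\|\le\alpha^{-1/2},\qquad \|\rho_t\|\le\|1+T\|\le R:=1+\alpha^{-1/2},\qquad\|h_t\|\le2+2\sqrt\alpha. \tag{6}$$

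From now on, constants may depend on $\alpha$, $m_0$ and $\theta$, but not on time.

## 3. Mirror auxiliary dynamics

Choose a sign $\sigma_0'$, independently of the noises, such that $(\sigma_0,\sigma'_0)=(1,-1)$ with probability $m_0$ and $\sigma_0'=\sigma_0$ otherwise. The *mirror process* is $\sigma_t'=S_t(\sigma_0';y-2m)$. It has the same noise as (4) and the opposite signal. Since $S_t$ is odd almost everywhere and the noise is symmetric,

$$2m_t=\mathbf E(\sigma_t-\sigma_t'). \tag{7}$$

**Lemma 3.1.** *Each $S_t$ is non-decreasing in all its arguments, and $\sigma_t\ge\sigma_t'$. All the numbers $G_{t\tau}$, $K_{t\tau}$, $m_t$ and $\langle\sigma_t,\sigma_\tau\rangle$ are non-negative.*

*Proof.* Assume this up to time $t$. By (4), $S_{t+1}$ is non-decreasing. Hence the next rows of $G$ and $K$ are non-negative, $\sigma_{t+1}\ge\sigma_{t+1}'$, and $m_{t+1}\ge0$ by (7).

The variables $\eta_0,\dots,\eta_t$ have non-negative covariances. By Pitt's theorem [18] they are associated: bounded non-decreasing functions of them are non-negatively correlated. This property survives the addition of the independent variables $\sigma_0,\zeta_\tau$. Therefore $\langle\sigma_{t+1},\sigma_\tau\rangle\ge m_{t+1}m_\tau\ge0$. ∎

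In particular $\|\rho_t\|\ge\langle\rho_t,\sigma_t\rangle\ge1$. Keeping only the event $\sigma_0\ne\sigma_0'$ in (7) gives

$$2m_t\ge m_0\,\mathbf E\,[S_t(1;y)-S_t(-1;y-2m)]. \tag{8}$$

The initial spin enters the memory-like noise in (4) with coefficient $\alpha K_{t0}$. Put $\mu_t=\min_{0\le\tau\le t}K_{\tau0}$, so that $\mu_t\le K_{00}=1$.

**Lemma 3.2.** *There are $\chi_0,c_3>0$ such that, for all $t\ge0$:*

*(a) $h_t$ has a density bounded by $(2\pi\alpha)^{-1/2}$;*

*(b) $\sum_\tau G_{t+1,\tau}\ge2\chi_0$;*

*(c) $m_{t+1}\ge c_3\mu_t$.*

*Proof.* Put $Y=\eta_t/\|\eta_t\|$ and write $\eta_\tau=\eta_\tau'+k_\tau Y$, with $\eta'$ independent of $Y$. Then $0\le k_\tau\le1+\sqrt\alpha$ and $k_t\ge\sqrt\alpha$. When all other variables are fixed, $h_t-k_tY$ is a non-decreasing function of $Y$. This proves (a).

Let $\psi(z)=\mathbf E(\sigma_{t+1}\mid\sigma_0=1,Y=z)$, a non-decreasing function. The variable $U=h_t+\zeta_t-\eta_t$ is non-decreasing in $Y$ and has norm at most $1+\sqrt\alpha+\theta$. Thus for $z\ge1$,

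$$\frac{1-\psi(z)}2\le\Pr\{U\le-\sqrt\alpha z\mid\sigma_0=1,\ |Y|\le1\}\le\frac{3(1+\sqrt\alpha+\theta)^2}{\alpha z^2}.$$

The same bound holds for $(1+\psi(-z))/2$. Hence $\psi(z_0)-\psi(-z_0)\ge1$ for a constant $z_0$.

Let $\gamma$ be the standard Gaussian density. The event $\sigma_0=-1$ contributes non-negatively to $\mathbf E\sigma_{t+1}Y$, so

$$\sum_\tau G_{t+1,\tau}k_\tau=\mathbf E\sigma_{t+1}Y\ge\tfrac12\mathbf E\,\psi(Y)Y\ge\tfrac12\gamma(z_0).$$

This proves (b).

Finally, $S_{t+1}(-1;y-2m)=S_{t+1}(1;y-b)$, where $b_0=2m_0$ and $b_\tau=2m_\tau+2\alpha K_{\tau0}$ for $\tau\ge1$. Put $\varepsilon=\mu_t\min(m_0,\alpha)/(1+\sqrt\alpha)\le1$. Then $b_\tau\ge\varepsilon k_\tau$ for $\tau\le t$, and (8) gives

$$2m_{t+1}\ge m_0\,\mathbf E[\psi(Y)-\psi(Y-\varepsilon)]\ge m_0\,\varepsilon\,\gamma(z_0+1).$$

This proves (c). ∎

*Proof of proposition 3.* Equations (47), (54), (65) and (66) of [1] describe the process

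$$\hat\sigma_{t+1}=\operatorname{sign}\Big[\hat m_t+\sqrt{\alpha D(t)}\,Z_t+\alpha\sum_{k=1}^ta_k(t)\hat\sigma_{t-k}+\zeta_t\Big],\qquad\hat m_t=\mathbf E\hat\sigma_t,$$

with independent $Z_t$. Here $a_k(t)=\prod_{j=t-k}^{t-1}2p_{w,j}(0)$, and $p_{w,j}$ is a mixture of Gaussian densities of variance $\alpha D(j)$. Moreover $D(0)=1$, and $D(t+1)-1$ is a combination of $D(t)$ and spin correlations with non-negative coefficients.

The proof of lemma 3.1 applies to this process and gives $D(t)\ge1$. Hence $0\le a_k(t)\le\lambda^k$, with $\lambda=(2/\pi\alpha)^{1/2}$. Averaging over $Z_t$ in the analogue of (7), we get

$$0\le\hat m_{t+1}\le\lambda\Big(\hat m_t+\alpha\sum_{k=1}^t\lambda^k\hat m_{t-k}\Big).$$

For $\alpha\ge16$ we have $\lambda<1/5$, so the coefficients sum to at most $\lambda+2/[\pi(1-\lambda)]<1$. The sum stays below one when the coefficient of $\hat m_{t-k}$ is multiplied by $z^{k+1}$, for some $z>1$. Induction gives $\hat m_t\le m_0z^{-t}$. ∎

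## 4. Lower bound for the main overlap

By lemma 3.2(c) it is enough to bound $K_{t0}$ from below. Since $K=1+GK$,

$$K_{t0}=\sum_{\tau<t}G_{t\tau}K_{\tau0}\qquad(t\ge1). \tag{9}$$

We shall show that, while the spins hardly move, a fixed part of this sum comes from earlier times.

For $f\in V$ and $x=k+s$, with $k$ an integer and $0\le s<1$, define a seminorm by

$$\|f\|_x^2=\|Z(f)-\mathbf E(Z(f)\mid\mathcal F_x)\|^2=(1-s)\langle f,e_k\rangle^2+\sum_{j>k}\langle f,e_j\rangle^2.$$

As $x$ grows from zero, $\|f\|_x$ decreases *continuously* from $\|f\|$ to $0$. Since $e_0,\dots,e_k$ are $\mathcal F_x$-measurable,

$$\|f-\mathbf E(f\mid\mathcal F_x)\|\le\|f\|_x. \tag{10}$$

**Lemma 4.1.** *If any two distinct values of $f\in V$ differ by at least $d$, then*

$$\|Tf\|_x\le4(\alpha d)^{-1/2}\|f\|_x^{3/2}.$$

*Proof.* Let $g$ be a possible value of $f$ nearest to $\mathbf E(f\mid\mathcal F_x)$. By (10), $\|f-g\|\le2\|f\|_x$. As $|f-g|$ is either zero or at least $d$,

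$$\mathbf E|f-g|^{4/3}\le4d^{-2/3}\|f\|_x^2.$$

The variable $Y=Z(Tf)-\mathbf E(Z(Tf)\mid\mathcal F_x)$ is centred Gaussian, independent of $\mathcal F_x$, and has variance $\|Tf\|_x^2$. The function $f$ depends on $B$ only through the $Z_j$, and $\mathbf E(B(k+1)-B(x)\mid Z_k)=(1-s)Z_k$. So (5) gives $\mathbf EfY=\sqrt\alpha\|Tf\|_x^2$. By Hölder's inequality,

$$\sqrt\alpha\,\|Tf\|_x^2=\mathbf E(f-g)Y\le4^{3/4}d^{-1/2}\|f\|_x^{3/2}\cdot3^{1/4}\|Tf\|_x .$$

Since $4^{3/4}3^{1/4}<4$, the lemma follows. ∎

Because the exponent $3/2$ exceeds one, a mixture of two spins cannot be close to an eigenvector of $T$ with a positive eigenvalue.

**Lemma 4.2.** *For every $\chi_1\ge\chi_0$ there is $\kappa>0$ such that*

$$\|Tf-\chi(1+T)f\|\ge\kappa$$

*whenever $\chi\in[\chi_0,\chi_1]$ and $f=A\sigma_\tau+(1-A)\sigma_{\tau'}$ with $A\in[0,1]$.*

*Proof.* By lemma 3.1, $\|f\|^2\ge1/2$. Suppose that the values of $f$ are separated by $d\le1$. For $\varepsilon\le1/2$ choose $x$ with $\|f\|_x=\varepsilon d$. Lemma 4.1 gives

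$$\|Tf-\chi(1+T)f\|\ge\chi\|f\|_x-|1-\chi|\,\|Tf\|_x\ge\varepsilon d\,\big[\chi_0-4(1+\chi_1)(\varepsilon/\alpha)^{1/2}\big].$$

For a small constant $\varepsilon$ this is at least $\kappa_1d$, with $\kappa_1>0$.

If $A\in\{0,\frac12,1\}$, we may take $d=1$. By (6), the bound $\kappa_1/2$ persists when $A$ is within a small constant distance $d_0\le1/4$ of these three points. For all other $A$, the possible values $\pm1,\pm(2A-1)$ are separated by $2d_0$. ∎

Call an interval of times $W=\{u+1,\dots,v\}$, $u\ge0$, *$\delta$-quiet* if $\|\sigma_\tau-\sigma_{\tau'}\|\le\delta$ for all $\tau,\tau'\in W$ of equal parity.

**Lemma 4.3.** *There are $\delta,\omega\in(0,1)$ such that $\mu_v\ge\omega^2\mu_u$ for every $\delta$-quiet interval, whatever its length.*

*Proof.* For $\tau\in W$ split $\sum_{\tau'}G_{\tau\tau'}=O_\tau+P_\tau+Q_\tau$. Here $O_\tau$ collects the times $\tau'\le u$, $P_\tau$ the times in $W$ with the parity of $\tau$, and $Q_\tau$ the other times in $W$.

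Take the inner product of $T\sigma_\tau=\sum_{\tau'}G_{\tau\tau'}\rho_{\tau'}$ with a spin from $W$ of either parity. Every term is non-negative, and each term from $W$ of that parity is at least $G_{\tau\tau'}(1-\delta^2/2)$. By (6), $P_\tau$ and $Q_\tau$ are at most $2\alpha^{-1/2}$.

Apply lemma 4.2 with $\chi_1=\max(\chi_0,4\alpha^{-1/2})$. Choose $\omega\le\chi_0/2$ and $\delta$ so small that $2R\omega+\chi_1R\delta<\kappa$. Note that $\|\rho_\tau-\rho_{\tau'}\|\le R\delta$ for times of equal parity in $W$.

(i) *No $\tau\in W$ has both $O_\tau<\omega$ and $Q_\tau<\omega$.* Otherwise $P_\tau\ge\chi_0$ by lemma 3.2(b), and $\|T\sigma_\tau-P_\tau\rho_\tau\|\le2R\omega+\chi_1R\delta<\kappa$. This contradicts lemma 4.2.

(ii) *No two times $\tau,\tau'\in W$ of opposite parity have $O_\tau,O_{\tau'}<\omega$.* Otherwise, with errors of norm less than $\kappa$,

$$T\sigma_\tau\approx P_\tau\rho_\tau+Q_\tau\rho_{\tau'},\qquad T\sigma_{\tau'}\approx Q_{\tau'}\rho_\tau+P_{\tau'}\rho_{\tau'}.$$

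The coefficient matrix is non-negative, and its row sums lie in $[\chi_0,\chi_1]$. By the Perron–Frobenius theorem it has a left eigenvector $(A,1-A)$, $A\in[0,1]$, with eigenvalue $\chi\in[\chi_0,\chi_1]$. Then $f=A\sigma_\tau+(1-A)\sigma_{\tau'}$ contradicts lemma 4.2.

Now use (9). If $O_\tau\ge\omega$, then $K_{\tau0}\ge\omega\mu_u$. If $O_\tau<\omega$, then by (ii) this bound holds at all times of the opposite parity in $W$, and $Q_\tau\ge\omega$ by (i). Hence $K_{\tau0}\ge\omega^2\mu_u$. ∎

*Proof of theorem 1.* Cut $\{1,\dots,t\}$, from left to right, into maximal $\delta$-quiet intervals. We have $\|\sigma_\tau-\sigma_{\tau'}\|^2=4\Pr\{\sigma_\tau\ne\sigma_{\tau'}\}$. So every interval $\{u+1,\dots,v\}$ except the last satisfies $\sum_{\tau=u+3}^{v+1}\varphi_\tau>\delta^2/4$. These ranges of summation are disjoint, and there are therefore at most $1+4F(t)/\delta^2$ intervals. Lemma 4.3 gives

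$$\mu_t\ge\omega^{2+8F(t)/\delta^2}, \tag{11}$$

and (2) follows from lemma 3.2(c).

Now let $\theta=0$. By (4) and (5),

$$\langle\sigma_u,h_t\rangle=m_um_t+\alpha\langle\rho_u,\rho_t\rangle-\alpha\langle\sigma_u,\sigma_t\rangle,$$

which is symmetric in $u$ and $t$. Since $\mathbf E|h_t|=\langle\sigma_{t+1},h_t\rangle$, we obtain

$$\mathbf E|h_t|-\mathbf E|h_{t-1}|=\langle\sigma_{t+1}-\sigma_{t-1},h_t\rangle=2\,\mathbf E\big[|h_t|;\ \sigma_{t+1}\ne\sigma_{t-1}\big].$$

With $p=(2\pi\alpha)^{-1/2}$, lemma 3.2(a) bounds the right-hand side from below by

$$2\int_0^\infty(\varphi_{t+1}-2px)_+\,\mathrm dx=\frac{\varphi_{t+1}^2}{2p}.$$

By (6), $\sum_t\varphi_t^2<\infty$. The Cauchy–Schwarz inequality, applied to the tail of this series, gives $F(t)=o(\sqrt t)$. ∎

*Remark 4.1.* The number $K_{t0}$ is the exact counterpart of the coefficient $a_t(t)$ in [1, equation (45)]. The bound (11) holds in the retrieval phase too, where (2) itself says little.

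## 5. Non-zero temperature

For $\theta>0$ thermal flips never stop, and (2) no longer excludes exponential decay. We replace quietness by approximate reversibility. Write $C_{t\tau}=\langle\sigma_t,\sigma_\tau\rangle$.

Given $\eta$ and $\sigma_0$, a spin history has probability $\prod_\tau e^{\beta\sigma_{\tau+1}h_\tau}/(2\cosh\beta h_\tau)$. Differentiating, we find for $\tau<t$

$$0\le\frac{\partial\,\mathbf E(\sigma_t\mid\eta)}{\partial\eta_\tau}=\beta\,\mathbf E\big[\sigma_t(\sigma_{\tau+1}-\tanh\beta h_\tau)\mid\eta\big]\le\beta. \tag{12}$$

The mean of this derivative is $G_{t\tau}$. In particular $G_{\tau+1,\tau}=\beta\,\mathbf E\cosh^{-2}\beta h_\tau\ge c_4>0$, by (6).

**Lemma 5.1.** *For $\theta>0$ and fixed $k\ge1$, as $\tau\to\infty$,*

$$G_{\tau+k,\tau}-\beta(C_{\tau+k,\tau+1}-C_{\tau+k,\tau-1})\to0,\qquad C_{\tau+1+k,\tau+1}-C_{\tau-1+k,\tau-1}\to0.$$

*Proof.* Return to finite $N$ and fix the patterns. Outside an event of vanishing probability, $\|J\|$ is bounded by a constant. The transition kernel $\Pi(s,\cdot)$ of (1) is a product measure. It is reversible with respect to $\pi(s)\propto\prod_i\cosh\beta(Js)_i$ [19].

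Let $NH_\tau$ be the relative entropy of the law of $s(\tau)$ with respect to $\pi$. Then $0\le H_\tau\le\ln2+\beta\|J\|$. By the chain rule and reversibility, $N(H_{\tau-1}-H_\tau)$ is the mean relative entropy of the conditional law of $s(\tau-1)$, given $s(\tau)$, with respect to $\Pi(s(\tau),\cdot)$. Let $\Delta_\tau$ be the lower limit, as $N\to\infty$, of the average of $H_{\tau-1}-H_\tau$ over the retained patterns. By Fatou's lemma $\sum\Delta_\tau<\infty$, so $\Delta_\tau\to0$.

Marton's inequality [20] states that a law with relative entropy $H$ with respect to a product law on $N$ coordinates can be coupled to it with mean Hamming distance at most $(NH/2)^{1/2}$. Hence, given $s(\tau)$, we can couple $s(\tau-1)$ to a sample $s'$ from $\Pi(s(\tau),\cdot)$. Along a subsequence of $N$, the mean fraction of differing spins is at most $(\Delta_\tau/2)^{1/2}+o(1)$. By the Markov property, this pair can be taken conditionally independent of the future.

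The conditional mean of $s_i'$ is $\tanh\beta(Js(\tau))_i$. Lemma 2.1 therefore gives

$$|\mathbf E\,\sigma_t\tanh\beta h_\tau-C_{t,\tau-1}|\le(2\Delta_\tau)^{1/2}\qquad(t>\tau).$$

With (12), this is the first assertion.

For the second, note that $s'$ has the law of $s(\tau+1)$. Run two chains from $s'$ and $s(\tau-1)$, with the same fresh thermal noise. If a fraction $d$ of their spins differ, then after one step the mean fraction is at most $\beta\|J\|\sqrt d$. Iterate this $k$ times. ∎

*Proof of theorem 2(a).* Suppose that $m_t\to0$, and that $m_t\le e^{-2\lambda t}$ for some $\lambda>0$ and infinitely many $t$.

*Step 1: a limit with short memory.* The numbers $e^{\lambda\tau}K_{\tau0}$ are positive by (11), and have infimum zero by lemma 3.2(c). So they reach a new minimum at infinitely many times $t$. From now on $t$ runs through these times.

Each $K_{t\tau}$ is a sum, over decreasing paths from $t$ to $\tau$, of products of entries of $G$. Thus $K_{t\tau}\ge K_{tu}K_{u\tau}$ for $\tau\le u\le t$. This gives first $K_{t\tau}\le K_{t0}/K_{\tau0}\le e^{-\lambda(t-\tau)}$, and then

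$$G_{t-i,\tau}\le K_{t-i,\tau}\le c_4^{-i}e^{-\lambda(t-\tau)}. \tag{13}$$

Pass to a subsequence along which $C_{t+i,t+j}$, $G_{t+i,t+j}$ and $K_{t+i,t+j}$ converge for all $i,j\le0$. By lemma 5.1 the limits $\bar C,\bar G,\bar K$ are invariant under a shift of both indices by two. Extend them periodically to all integers. By lemma 5.1 and (13),

$$\bar G_{ij}=\beta(\bar C_{i,j+1}-\bar C_{i,j-1}),\qquad 0\le\bar G_{ij}\le\bar K_{ij}\le c_5e^{-\lambda(i-j)}\qquad(j<i). \tag{14}$$

Realize $\bar C$ as the Gram matrix of vectors $v_i$ spanning a Hilbert space. The shift by two acts unitarily on it. Let $a$ and $b$ be the projections of $v_0$ and $v_{-1}$ onto the invariant vectors, and let a tilde denote the component orthogonal to the invariant vectors.

By (14), $\bar C_{ij}$ converges as $j\to-\infty$ along each parity. The mean ergodic theorem then gives $\langle\tilde v_i,\tilde v_j\rangle\to0$ as $|i-j|\to\infty$. The same holds for the vectors $r_i=\sum_j\bar K_{ij}v_j$. By (13), inner products among the $\sigma_{t+i}$ and $\rho_{t+j}$, $i,j\le0$, converge to those among the $v_i$ and $r_j$.

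We shall use the time averages

$$a_L=\frac1L\sum_{n=0}^{L-1}\sigma_{t-2n},\qquad b_L=\frac1L\sum_{n=0}^{L-1}\sigma_{t-2n-1}.$$

Their counterparts in the limit space tend to $a$ and $b$ as $L\to\infty$. Below, $o(1)$ refers to the limit $t\to\infty$ followed by $L\to\infty$.

*Step 2: $a$ and $b$ are not both zero.* Sum $\bar G_{ij}$ over $j$ of a given parity, to obtain a non-negative $2\times2$ matrix indexed by parities. Let $\chi$ be its Perron eigenvalue, with left eigenvector $(A,1-A)$. The sum of its powers is the corresponding matrix for $\bar K$, which is finite. Hence $\chi<1$.

Put $f=Aa_L+(1-A)b_L$. By (14), the ends of the averaging interval contribute $O(1/L)$, so

$$\lim_{t\to\infty}\Big\|Tf-\frac{\chi}{1-\chi}f\Big\|=O(1/L).$$

On the other hand, $\|f\|^2\ge1/(2L)$ by lemma 3.1. Now (6) gives $\chi/(1-\chi)\le\alpha^{-1/2}$, that is, $\chi\le(1+\sqrt\alpha)^{-1}<\beta$.

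If $a=b=0$, the sum in (14) telescopes to $\sum_j\bar G_{ij}=\beta(1+\bar C_{i,i-1})\ge\beta$. Then $\chi\ge\beta$, a contradiction.

*Step 3: the averages are functions of their own Gaussian fields.* Select from $a,b$ a basis of their span. Let $\mathcal E\subset V$ be spanned by the corresponding members of $a_L,b_L$. There is a constant $c_6$ such that, for large $L$ and then large $t$, every unit vector of $\mathcal E$ has the form

$$f=\sum_{-2L<i\le0}A_i\sigma_{t+i},\qquad|A_i|\le c_6/L.$$

In particular $|f|\le2c_6$ and $\mathbf Ef=o(1)$. We claim that, uniformly in such $f$,

$$\|f-\Phi\|=o(1),\qquad\Phi:=\mathbf E(f\mid Z(\mathcal E)). \tag{15}$$

Put $\Gamma_\tau=(c_6/L)\sum_{-2L<i\le0}G_{t+i,\tau}^{1/2}$. By (13) we may let $t\to\infty$ term by term in the sums below. By (14), the limit of $\Gamma_{t+j}$ is $O(1/L)$ inside the averaging interval. Before that interval it is $O(1/L)$ times a factor exponentially small in the distance.

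By (8), changing $\sigma_0$ changes $\sigma_u$ with probability at most $m_u/m_0$. Resampling $\zeta_\tau$ changes $\sigma_u$ with probability $\theta G_{u\tau}/2$. Indeed, let $p=\frac12(1+\tanh\beta h_\tau)$, and let $\mathcal P$ be the event that changing $\sigma_{\tau+1}$ would change $\sigma_u$. Then this probability is $\mathbf E[2p(1-p);\mathcal P]$, while $G_{u\tau}=\mathbf E[4\beta p(1-p);\mathcal P]$. The Efron–Stein inequality now gives

$$\|f-\mathbf E(f\mid\eta)\|^2\le\theta\sum_\tau\Gamma_\tau^2+o(1)=o(1).$$

By (12), the derivative of $\mathbf E(f\mid\eta)$ in $\eta_\tau$ has norm at most $\beta^{1/2}\Gamma_\tau$. Let $\perp$ denote the component orthogonal to $\mathcal E$. The Gaussian Poincaré inequality, applied conditionally on $Z(\mathcal E)$, gives

$$\|\mathbf E(f\mid\eta)-\Phi\|^2\le\alpha\beta\sum_{\tau,\tau'}\Gamma_\tau\Gamma_{\tau'}\,|\langle\rho_\tau^\perp,\rho_{\tau'}^\perp\rangle|.$$

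After $t\to\infty$, these inner products differ from $\langle\tilde r_j,\tilde r_{j'}\rangle$ by a quantity that vanishes as $L\to\infty$, uniformly in $j,j'$. Since $\langle\tilde r_j,\tilde r_{j'}\rangle\to0$ as $|j-j'|\to\infty$, the double sum is $o(1)$. This proves (15).

*Step 4: contradiction.* By continuity, choose $x$ such that the minimum of $\|f\|_x^2$ over unit vectors $f\in\mathcal E$ equals $1/2$. Let $f$ be a minimizer. By (10),

$$\|\mathbf E(f\mid\mathcal F_x)\|^2\ge\tfrac12. \tag{16}$$

Let $\Phi_k$ be the component of $\Phi$ of Hermite degree $k$, and put $w_k=\|\Phi_k\|^2$. Then $\sum w_k\le1$ and $w_0=o(1)$. Conditioning on $\mathcal F_x$ has norm $2^{-1/2}$ on $Z(\mathcal E)$, and it acts on degree $k$ as the $k$th tensor power. Hence

$$\|\mathbf E(\Phi\mid\mathcal F_x)\|^2\le\sum_k2^{-k}w_k\le\frac{1+w_1}4+o(1).$$

But $|\Phi|\le2c_6$, while $\Phi_1$ is Gaussian with variance $w_1$. The inequality

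$$1-w_1\ge\|\Phi-\Phi_1\|^2\ge\mathbf E(|\Phi_1|-2c_6)_+^2$$

therefore keeps $w_1$ away from one, uniformly in $t$ and $L$. This contradicts (15) and (16). ∎

*Proof of theorem 2(b).* Consider two ordered copies of (4) with the same noises and with fields $h_t\ge h_t'$. Averaging over $\zeta_t$ gives $\mathbf E(\sigma_{t+1}-\sigma'_{t+1})\le\beta\,\mathbf E(h_t-h_t')$. Apply this to a small shift of $y_\tau$, and then to the mirror process:

$$G_{t+1,\tau}\le\beta\big[\delta_{t\tau}+\alpha((K-1)G)_{t\tau}\big],\qquad m_{t+1}\le\beta\Big[m_t+\alpha\sum_{\tau<t}K_{t\tau}m_\tau\Big].$$

Put $z=\theta/(1+2\sqrt\alpha)$ and $g=(1+\sqrt\alpha)^{-1}$. Give the entry $(t,\tau)$ of a matrix the weight $z^{t-\tau}$.

Suppose that the weighted row sums of $G$ are at most $g$ up to row $t$. Then those of $K-1$ are at most $g/(1-g)=\alpha^{-1/2}$. Row $t+1$ of $G$ has weighted sum at most $z\beta(1+\sqrt\alpha\,g)=g$, so these bounds hold for all rows. Since $z\beta(1+\sqrt\alpha)\le1$, induction in the second inequality gives $z^tm_t\le m_0$. ∎

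## 6. Conclusion

For $\alpha\ge16$, the recursions of [1] and the exact dynamics have different types of long-time behaviour throughout $0\le\theta<1+\sqrt\alpha$. The same objection applies to any other closure that predicts exponential loss of the overlap in this range. The range of temperatures cannot be doubled, by theorem 2(b). Since $F(t)\le t$, that theorem also shows that the exponential dependence on $F$ in (2) has the right form at high temperature.

At $\theta=0$, inequality (2) turns information about flips into information about remanence. If $\varphi_t=O(1/t)$, the overlap decays no faster than a power of $t$. If $\sum\varphi_t<\infty$, it stays away from zero. Thus stabilization of individual spins at large $\alpha$, suggested in [1] and understood in this sense, is incompatible with convergence to the zero overlap of the equilibrium theory.

We have not proved that $\sum\varphi_t<\infty$, so a strictly positive remanent overlap remains conditional. We do not claim that the exponent $1/2$ is optimal. The interval $1+\sqrt\alpha\le\theta\le1+2\sqrt\alpha$ is also left open, as are times that grow with $N$.
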